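# A Direct Coupling for Random Generation of $2\times\cdots\times2\times J$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of rapid mixing for the two Markov chains of Matsui, Matsui and Ono on contingency tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$. One chain samples the uniform distribution and the other a conditional multinomial distribution. For all margins admitting at least two tables, both mixing times are at most $\lceil (1/2)n(n-1)\ln(dn/\varepsilon)\rceil$, where $d$ is the average cell value and $0<\varepsilon<1$. The proof couples two arbitrary tables directly and treats both chains at once. It needs no path coupling, no connectivity or diameter lemma, and no case analysis of neighboring tables. We also show that the variant with $2\varepsilon$ in place of $\varepsilon$, printed in the body of their report, is false for the second chain.

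## 1 Introduction

We reprove the main result of Matsui, Matsui and Ono [10] on sampling contingency tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$. Each of their two chains picks a random pair of columns and resamples it. The result, as stated in their abstract, introduction and conclusion, is that both chains mix within $(1/2)n(n-1)\ln(dn/\varepsilon)$ steps, a number that must be rounded up to an integer. We prove this for all margins admitting at least two tables, and we replace $dn$ by a quantity $c_{\min}\le dn$.

Theorems 1 and 2 of [10] display $\ln(dn/(2\varepsilon))$ instead. The extra factor comes from an incorrect diameter estimate, and we give a counterexample to it for the conditional multinomial chain. For the uniform chain we obtain the extra factor when $c_{\min}\le dn/2$ and make no claim about it otherwise.

Random tables with prescribed margins are used to estimate significance levels in exact tests when enumeration is too expensive. Diaconis and Sturmfels [4] developed a general Markov chain approach to this task. For two-rowed tables, Hernek [8] obtained a mixing bound polynomial in the table sum and the number of columns. Dyer and Greenhill [5] made the dependence on the table sum logarithmic by resampling two columns at a time. Their analysis uses the path coupling method of Bubley and Dyer [1], as does the extension in [10].

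The simplest earlier argument that we know is that of Kijima and Matsui [9], for products of log-concave weights on the integer points of a simplex. They derive "alternating inequalities" from log-concavity, use them to couple neighboring states, and apply path coupling. We keep log-concavity and discard the neighbor structure. If two arbitrary tables are updated with the same random number, the change in their distance is given by an exact formula, and a one-line sum yields the contraction.

The ingredients have precedents. Lemma 2 below is the discrete two-variable case of Efron's monotonicity theorem [6], and for consecutive sums it amounts to the alternating inequalities of [9]. Caputo, Labbé and Lacoin [2, Lemma 2.2] use the same order-preserving update for continuous interfaces. Gaudillière and Reygner [7] use our distance in a direct coupling of a different, Metropolis-type chain. Caputo and Salez [3, Section 3.3] make a similar contraction calculation for Dirichlet-type resampling, where the coupling comes from scaling. Our contribution is to combine these ideas into a short proof for tables. Everything needed is proved below.

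Section 2 fixes notation and gives coordinates for tables. Section 3 proves the mixing bound for both chains. Section 4 contains the counterexample.

## 2 Notations and Definitions

Let $m\ge1$, $n\ge2$, $\mathbb B=\{1,2\}$ and $J=\{1,\dots,n\}$. A *table* is an array of non-negative integers $x(\mathbf i;j)$, with $\mathbf i\in\mathbb B^m$ and $j\in J$, that has the following prescribed margins.

- In each column $j$, any two cells whose indices $\mathbf i$ differ in exactly one position have a prescribed sum.
- For each $\mathbf i$, the sum $\sum_{j}x(\mathbf i;j)$ has a prescribed value $c(\mathbf i)$.

We assume that the set $\mathcal T$ of tables has at least two elements. Put $N=\sum_{\mathbf i}c(\mathbf i)$ and $d=N/(2^mn)$. Fix an index $\mathbf a$ minimizing $c$, so that
$$c_{\min}:=c(\mathbf a)\le N/2^m=dn .$$

For integers $h\ge0$ let $f_1(h)=1$ and $f_2(h)=1/h!$, and let both functions vanish for $h<0$. The *uniform distribution* $\pi_1$ and the *conditional multinomial distribution* $\pi_2$ on $\mathcal T$ are given by
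$$\pi_\nu(x)\propto\prod_{\mathbf i,j}f_\nu\bigl(x(\mathbf i;j)\bigr)\qquad(\nu=1,2).$$
We drop the subscript $\nu$ when its value does not matter.

Write $x_j=x(\mathbf a;j)$. Let $\Delta(\mathbf i)$ be $1$ or $-1$ according as $\mathbf i$ differs from $\mathbf a$ in an even or odd number of positions. Walking from $\mathbf a$ to $\mathbf i$ one position at a time and using the first kind of margin, we get
$$x(\mathbf i;j)=b(\mathbf i;j)+\Delta(\mathbf i)\,x_j, \tag{1}$$
where the integers $b(\mathbf i;j)$ depend only on the margins. Conversely, any integer vector $(x_1,\dots,x_n)$ with sum $c_{\min}$ defines through (1) an array with the correct margins. Indeed, this array differs from a given table $y$ by $\Delta(\mathbf i)(x_j-y_j)$, and all margins of that difference vanish.

Define the finitely supported weights
$$w_j(u)=\prod_{\mathbf i\in\mathbb B^m}f\bigl(b(\mathbf i;j)+\Delta(\mathbf i)u\bigr)\qquad(u\in\mathbb Z).$$
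We may then identify tables with the integer vectors of sum $c_{\min}$ for which $\prod_jw_j(x_j)>0$, and $\pi(x)$ is proportional to this product. In particular, $|\mathcal T|\ge2$ forces $c_{\min}\ge1$.

For a Markov chain on $\mathcal T$, let $P_x^t$ be the distribution after $t$ steps from $x$. The total variation distance is $D_{\rm TV}(\mu,\mu')=\max_{S\subseteq\mathcal T}|\mu(S)-\mu'(S)|$. It is at most $\Pr[X\ne Y]$ whenever $X$ and $Y$ have distributions $\mu$ and $\mu'$. The *mixing time* $\tau(\varepsilon)$ is the least integer $t\ge0$ such that $D_{\rm TV}(\pi,P_x^{t'})\le\varepsilon$ for all $x\in\mathcal T$ and $t'\ge t$.

## 3 Markov Chains for Uniform and Conditional Multinomial Distributions

We begin with the log-concavity of the weights, in a form that allows them to vanish.

**Lemma 1** *If the integers $\beta,\gamma$ lie weakly between the integers $\alpha,\eta$, and $\alpha+\eta=\beta+\gamma$, then*
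$$w_j(\alpha)\,w_j(\eta)\le w_j(\beta)\,w_j(\gamma).$$

**Proof.** This property of a non-negative function is preserved by the substitutions $u\mapsto b\pm u$ and by products. So it suffices to check it for $f_1$ and $f_2$. Take $\alpha\le\eta$. If $\alpha<0$, the left side is zero. Otherwise $f_1$ gives equality, and for $f_2$ the claim is $\beta!/\alpha!\le\eta!/\gamma!$. The two sides are products of equally many consecutive positive integers, starting at $\alpha+1$ and at $\gamma+1\ge\alpha+1$ respectively. $\square$

**Markov Chains $\mathcal M^1$ and $\mathcal M^2$**

From a table $x$, the chain $\mathcal M^\nu$ chooses one of the $\binom n2$ pairs of columns $j<k$ uniformly. It then draws the next table from $\pi_\nu$, conditioned on agreeing with $x$ in all other columns. These are the two chains of [10]. Resampling from a conditional distribution preserves $\pi_\nu$, so $\pi_\nu$ is stationary.

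In our coordinates, the step keeps $s=x_j+x_k$ fixed and replaces $(x_j,x_k)$ by $(u,s-u)$ with probability
$$p_s(u)\propto w_j(u)\,w_k(s-u).$$
Let $F_s(\ell)=\sum_{u\le\ell}p_s(u)$. We carry out the step by drawing $R$ uniformly from $(0,1)$ and taking the new pair to be
$$U_s=\min\{\ell: F_s(\ell)\ge R\},\qquad V_s=s-U_s .$$

**Lemma 2** *Fix $j<k$ and $R\in(0,1)$. If $s\le s'$ are the values of $x_j+x_k$ in two tables, then $U_s\le U_{s'}$ and $V_s\le V_{s'}$.*

**Proof.** For $u<v$, Lemma 1 gives $w_k(s-v)\,w_k(s'-u)\le w_k(s-u)\,w_k(s'-v)$. Multiplying by $w_j(u)w_j(v)$ and normalizing, we get
$$p_s(v)\,p_{s'}(u)\le p_s(u)\,p_{s'}(v).$$
Summing over $u\le\ell<v$ gives $(1-F_s(\ell))F_{s'}(\ell)\le F_s(\ell)(1-F_{s'}(\ell))$, that is, $F_{s'}(\ell)\le F_s(\ell)$.

Let $G_s(\ell)=1-F_s(s-\ell-1)$ be the distribution function of the second coordinate. The same argument with $j$ and $k$ exchanged gives $G_{s'}(\ell)\le G_s(\ell)$. Both assertions now follow from
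$$U_s\le\ell\iff F_s(\ell)\ge R,\qquad\qquad V_s\le\ell\iff G_s(\ell)>1-R. \qquad\square$$

We define a joint process $(x,y)\mapsto(X',Y')$ by updating any two tables with the same pair of columns and the same $R$. We measure their distance by
$$\rho(x,y)=\tfrac12\sum_{j\in J}|x_j-y_j|,$$
and we put $\lambda=1-\binom n2^{-1}$.

The differences $\delta_j=x_j-y_j$ sum to zero. Hence the positive ones add up to $\rho(x,y)$ and the negative ones to $-\rho(x,y)$. Since $\delta_j\le x_j$, it follows that $\rho(x,y)$ is an integer between $0$ and $c_{\min}$. It is zero only when $x=y$.

**Lemma 3** *For all $x,y\in\mathcal T$, we have $\mathbb E[\rho(X',Y')]\le\lambda\,\rho(x,y)$.*

**Proof.** Write $\rho=\rho(x,y)$. Equal tables remain equal, so assume $\rho>0$.

Suppose that the pair $\{j,k\}$ is chosen. The new differences $\delta'_j,\delta'_k$ have sum $\delta_j+\delta_k$, and by Lemma 2 they cannot have opposite signs. Therefore
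$$|\delta'_j|+|\delta'_k|=|\delta_j+\delta_k|. \tag{2}$$
So the distance drops by exactly $\min(|\delta_j|,|\delta_k|)$ if $\delta_j\delta_k<0$, and is unchanged otherwise. Every $|\delta_j|$ is at most $\rho$, so the drops for all $\binom n2$ pairs add up to
$$\sum_{j:\,\delta_j>0}\ \sum_{k:\,\delta_k<0}\min(\delta_j,|\delta_k|)\ \ge\ \sum_{j:\,\delta_j>0}\ \sum_{k:\,\delta_k<0}\frac{\delta_j|\delta_k|}{\rho}\ =\ \rho .$$
The expected drop is thus at least $\rho/\binom n2$. $\square$

This contraction gives the main result.

**Theorem 1** *Let $m\ge1$, $n\ge2$ and $|\mathcal T|\ge2$. For $\nu=1,2$, every $x\in\mathcal T$ and every integer $t\ge0$, the chain $\mathcal M^\nu$ satisfies*
$$D_{\rm TV}(\pi_\nu,P_x^t)\le c_{\min}\,\lambda^t .$$
*Consequently $\pi_\nu$ is its only stationary distribution, and for $0<\varepsilon<1$ its mixing time satisfies*
$$\tau_\nu(\varepsilon)\le\bigl\lceil (1/2)n(n-1)\ln(c_{\min}/\varepsilon)\bigr\rceil\le\bigl\lceil (1/2)n(n-1)\ln(dn/\varepsilon)\bigr\rceil .$$

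**Proof.** Run the joint process from $X_0=x$ and a table $Y_0$ drawn from $\pi_\nu$. Then $Y_t$ has distribution $\pi_\nu$ for every $t$, and Lemma 3 gives
$$D_{\rm TV}(\pi_\nu,P_x^t)\le\Pr[X_t\ne Y_t]\le\mathbb E[\rho(X_t,Y_t)]\le c_{\min}\lambda^t .$$
The mixing bounds follow from $\lambda^t\le\exp\bigl(-t/\binom n2\bigr)$ and $c_{\min}\le dn$. $\square$

## 4 Constant in the Logarithm

This section is not needed for Theorem 1. It explains why the theorem has $\varepsilon$ rather than $2\varepsilon$.

Let $m\ge2$ and $n\ge3$. Call $\mathbf i$ even or odd according to the parity of $i_1+\dots+i_m$, and fix an even index $\mathbf e$. Consider the following two arrays, with columns $3,\dots,n$ equal to zero.

| index | $x$, column 1 | $x$, column 2 | $y$, column 1 | $y$, column 2 |
|---|---|---|---|---|
| $\mathbf e$ | $m$ | $0$ | $m-1$ | $1$ |
| other even | $1$ | $0$ | $0$ | $1$ |
| odd | $0$ | $1$ | $1$ | $0$ |

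They have the same margins, with $c_{\min}=1$ and $dn=1+(m-1)2^{-m}$. These margins force columns $3,\dots,n$ to vanish, so (1) shows that $\mathcal T=\{x,y\}$. The conditional multinomial weights are $1/m!$ and $1/(m-1)!$, whence $\pi_2(x)=1/(m+1)$.

The chain $\mathcal M^2$ stays where it is until the pair $\{1,2\}$ is chosen, and from then on it is exactly stationary. Thus
$$D_{\rm TV}(\pi_2,P_x^t)=\frac{m}{m+1}\,\lambda^t . \tag{3}$$
Put $K=\binom n2$. Since $-\ln\lambda\le1/(K-1)$, equation (3) gives
$$\tau_2(\varepsilon)\ge(K-1)\ln\frac{m}{(m+1)\varepsilon}\qquad\Bigl(0<\varepsilon<\frac m{m+1}\Bigr).$$

For $m=2$ and $\varepsilon=1/2$, this lower bound is $(K-1)\ln(4/3)$. The upper bound $K\ln(dn/(2\varepsilon))$ displayed in [10, Theorem 2] is $K\ln(5/4)$. The displayed bound therefore fails for all large $n$, by an amount of order $n^2$. As $m\to\infty$, both $dn$ and $m/(m+1)$ tend to $1$. So no absolute constant $\kappa<1$ allows $dn$ to be replaced by $\kappa\,dn$ in Theorem 1 for $\mathcal M^2$.

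The discrepancy comes from [10, Lemma 1], which bounds the diameter of the graph of tables by $N/2^{m+1}$. For $m=2$ our example has diameter $1$, while $N/2^{m+1}=5/8$. Two tables can be at $\ell_1$ distance $2N$, and the argument of that lemma then gives $N/2^m=dn$. With this correction, the proofs in [10] yield $\ln(dn/\varepsilon)$ for both chains, in agreement with its abstract.

## 5 Concluding Remarks

We have bounded the mixing times of both chains by $\lceil(1/2)n(n-1)\ln(dn/\varepsilon)\rceil$ using one coupling of arbitrary tables. The margins reduce each column to a single integer, log-concavity gives the identity (2), and summing over pairs of columns gives the contraction. The only property of the weights used in the coupling is Lemma 1, so the proof applies unchanged to any positive log-concave cell weight on the non-negative integers.

By (3), neither the rate $\lambda$ nor the prefactor $c_{\min}$ can be improved in general for $\mathcal M^2$. We leave open whether $\ln(dn/(2\varepsilon))$ is valid for $\mathcal M^1$ when $c_{\min}>dn/2$.
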